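\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MC}{\mathit{MC}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{The Price of Marginality in Measuring Synergy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If every team performs almost exactly as the sum of its members, a measure of synergy should report almost nothing. We call the \emph{distortion} of a measure the largest synergy it reports in an $n$-player game that lies within one unit of an additive game. The synergy value of Rahwan, Michalak and Wooldridge has distortion $O(\sqrt n)$. We show that this can hardly be improved: every measure satisfying their Dummy-Synergy and Marginal-Synergy axioms has distortion $\Omega(\sqrt{n/\log n})$. We then keep Dummy-Synergy, but impose Marginal-Synergy only on coalitions that leave out exactly $r$ players. For $1\le r\le n^{1/3}$, the best possible distortion is $\Theta(r)$. Neither lower bound assumes that the measure is additive, monotone, continuous or symmetric.
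\end{abstract}

\section{Introduction}

We speak of synergy when a team's result cannot be explained by adding up what its members bring to it. Rahwan, Michalak and Wooldridge~\cite{RMW} formalize this as a deviation from an additive norm, and illustrate it with a teacher who has graded every possible group of students in a class. Consider two things that such a teacher might want.

\begin{itemize}
\item Her verdict on a group should not change when only students \emph{outside} the group change their behaviour. This is the Marginal-Synergy axiom of~\cite{RMW}, a version for coalitions of Young's marginality principle~\cite{Young}.
\item Suppose each student has a fixed ability, and every grade is within one mark of the sum of the members' abilities. Then she should not report a synergy of many marks in any group.
\end{itemize}

The synergy value of~\cite{RMW} meets the first wish. Subtracting the closest additive game meets the second. This raises the following question:

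\begin{quote}
\emph{If the synergy of a coalition must not depend on what outsiders do among themselves, how much synergy are we forced to report in a game that has almost none?}
\end{quote}

We study it for measures that satisfy Dummy-Synergy, that is, measures that subtract some additive game. The subtracted game may depend on the given one in an arbitrary way. The table shows the least possible distortion, up to absolute constants.

\begin{center}
\begin{tabular}{lcc}
\hline
Marginal-Synergy is imposed on & lower bound & upper bound\\
\hline
coalitions with $r$ outsiders, $1\le r\le n^{1/3}$ & $r$ & $r$\\
coalitions with $r$ outsiders, $n/2\le r<n$ & $\sqrt{n/\log n}$ & $\sqrt n$\\
all coalitions & $\sqrt{n/\log n}$ & $\sqrt n$\\
\hline
\end{tabular}
\end{center}

In the last two rows the upper bound is achieved by the synergy value, which is therefore optimal up to a factor $O(\sqrt{\log n})$. All the lower bounds are witnessed by monotone, superadditive games with non-empty cores.

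For \emph{linear} measures, a lower bound of order $\sqrt n$ is classical. A linear measure with finite distortion defines a projection onto the additive games, and the bound follows from Gr\"unbaum's computation of the projection constant of $\ell_1^n$~\cite{Grunbaum}. Marginality alone does not give linearity. Khmelnitskaya~\cite{Khm} derives additivity from it, but also assumes efficiency, the null-player property, and continuity or monotonicity. Nonlinear attribution rules have recently been advocated by Li et al.~\cite{Li}. Errors of order $\sqrt n$, up to a logarithmic factor, are also known to be necessary and sufficient when a nearly additive function is learned from polynomially many queries~\cite{CDDK,FFT}. That lower bound does not apply here, since a measure may read the whole game. We know of no earlier lower bound that covers all marginalist rules.

The difficulty is that an arbitrary rule might recognize a game from the $2^{n-1}$ marginal contributions of a single player. To prevent this, we construct bounded games in which these contributions agree \emph{exactly}, up to a constant that the player cannot determine.

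\section{Preliminaries}

Fix $N=\{1,\dots,n\}$ with $n\ge2$. A \emph{game} is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For any function on a finite set, $\|\cdot\|$ denotes its largest absolute value. The \emph{marginal contribution} of $i$ to $C\subseteq N\setminus\{i\}$ is $\MC_i^C(v)=v(C\cup\{i\})-v(C)$. A player is \emph{null} if all these contributions vanish. Two players are \emph{symmetric} if exchanging them preserves $v$. A game is \emph{additive} if $v(C)=\sum_{i\in C}v(\{i\})$ for every $C$.

\begin{definition}[\textbf{Degree}]
For $\emptyset\ne S\subseteq N$, let $u_S(C)=1$ if $S\subseteq C$, and $u_S(C)=0$ otherwise. Every game is uniquely a linear combination of the games $u_S$~\cite{Shapley}. It has \emph{degree at most $r$} if only sets with $|S|\le r$ occur.
\end{definition}

Equivalently, the game is a polynomial of degree at most $r$ in the membership indicators. A player is null exactly when it belongs to none of the sets that occur.

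\begin{definition}[\textbf{Regular Game}]
We call a game \emph{regular} if it is monotone, superadditive, and has a non-empty core.
\end{definition}

\begin{definition}[\textbf{Distortion}]
A \emph{measure of synergy} $\psi$ assigns a game $\psi_v$ to every game $v$. Let $d(v)=\min\{\|v-a\|:a\text{ additive}\}$. The \emph{distortion} of $\psi$ is $\sup\{\|\psi_v\|:d(v)\le1\}$.
\end{definition}

We use the following properties, named and numbered as in~\cite{RMW}.

\begin{itemize}
\item[] $P_5$. (\textbf{Symmetric-Synergy}): Players symmetric in $v$ are symmetric in $\psi_v$.
\item[] $P_6$. (\textbf{Null-Synergy}): Players null in $v$ are null in $\psi_v$.
\item[] $P_7$. (\textbf{Dummy-Synergy}): The game $v-\psi_v$ is additive.
\item[] $P_8$. (\textbf{Normalized-Synergy}): $\sum_{C\subseteq N}\psi_v(C)=0$.
\item[] $P_{10}$. (\textbf{Marginal-Synergy}): If each member of $C$ has the same marginal contributions in $v$ as in $v'$, then $\psi_v(C)=\psi_{v'}(C)$.
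\end{itemize}

\begin{definition}[\textbf{Synergy Value}]
Let $\phi_i(C,v)$ be the Shapley value of $i$ in the subgame on $C$. The \emph{synergy value} is
\[
\chi_v(C)=v(C)-\sum_{i\in C}\overline\phi_i(v),
\qquad\text{where}\quad
\overline\phi_i(v)=2^{1-n}\sum_{S\ni i}\phi_i(S,v).
\]
\end{definition}

The synergy value is linear, vanishes on additive games, and has all five properties~\cite{RMW}.\footnote{We do not use the uniqueness theorems of~\cite{RMW}. The one based on $P_6,P_7,P_8,P_{10}$ needs a further assumption: these properties survive when the Shapley value is replaced by the marginal contributions along a fixed order of the players.}

\section{A Weaker Form of Marginality}

Property $P_{10}$ makes one demand for each coalition. We separate these demands by the number of outsiders $r$, where $1\le r<n$.

\begin{itemize}
\item[] $P_{10}(r)$. (\textbf{Marginal-Synergy with $r$ Outsiders}): The implication in $P_{10}$ holds for every coalition $C$ with $|C|=n-r$.
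\end{itemize}

In the classroom, this says that when $r$ students change only how they work alone and with one another, the verdict on the rest of the class stays the same. Such a change is a game of degree at most $r$. A measure therefore needs to be careful only with the low-degree part of a game, which suggests the following definition.

\begin{definition}[\textbf{$r$-Synergy Value}]
Let $\mathcal P_r$ be the space of polynomials of degree at most $r$ on $2^N$, constants included. Among the functions in $v+\mathcal P_r$ that minimize $\|\cdot\|$, let $v^*$ be the one of least Euclidean norm. It is unique, since the minimizers form a compact convex set. Put $\tilde v=v^*-v^*(\emptyset)$. Let $\mu$ be the mean of $\tilde v$ over all coalitions, and let $N^+$ be the set of its non-null players. The \emph{$r$-synergy value} is
\[
\chi^{r}_v(C)=\chi_{v-\tilde v}(C)+\tilde v(C)-2\mu\,\frac{|C\cap N^+|}{|N^+|},
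\]
where the last term is omitted if $N^+=\emptyset$.
\end{definition}

The following theorem gives the upper bounds in the table.

\begin{theorem}\label{thm:upper}
The distortion of $\chi$ is at most $1+\pi\sqrt n$. The measure $\chi^r$ satisfies $P_5$ to $P_8$ and $P_{10}(1),\dots,P_{10}(r)$, and its distortion is at most $9+3\pi r$.
\end{theorem}

\begin{proof}
Both bounds rest on one estimate.

\begin{claim}\label{clm:upper}
If $v$ has degree at most $q$, where $q\ge1$, then
\[
|\chi_v(C)|\le\bigl(1+\pi\min\{q,\sqrt{|C|}\}\bigr)\,d(v).
\]
\end{claim}

\begin{proof}
After subtracting an additive game, we may assume $\|v\|=d(v)$. Form a random coalition $X$ by including the players independently, those in $C$ with probability $p$ and the others with probability $p'$. Let $f(p,p')=\E\,v(X)$. As in Owen's integral formula for the Shapley value~\cite{Owen}, we have
\begin{equation}\label{eq:integral}
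\sum_{i\in C}\overline\phi_i(v)=2\int_0^{1/2}\partial_1f(p,p)\,dp.
\end{equation}
Indeed, both sides are linear in $v$, and both equal $2^{1-|S|}|S\cap C|/|S|$ when $v=u_S$.

Differentiating the probabilities gives
\[
\partial_1f(p,p')=\frac{\E\bigl[v(X)(|X\cap C|-p|C|)\bigr]}{p(1-p)},
\]
so $|\partial_1f|\le\sqrt{|C|}\,\|v\|/\sqrt{p(1-p)}$ by Cauchy--Schwarz. Also, $f(\cdot,p')$ is a polynomial of degree at most $q$ that is bounded by $\|v\|$ on $[0,1]$. Bernstein's inequality for such polynomials states that $|\partial_1f|\le q\|v\|/\sqrt{p(1-p)}$. The claim follows from~\eqref{eq:integral} and $\int_0^{1/2}dp/\sqrt{p(1-p)}=\pi/2$.
\end{proof}

Taking $q=n$ proves the bound for $\chi$. For $\chi^r$, note that $\|v^*\|\le d(v)$, so $|\mu|\le\|\tilde v\|\le2d(v)$. The game $v-\tilde v$ has degree at most $r$, and $d(v-\tilde v)\le3d(v)$. Hence $\|\chi^r_v\|\le\bigl(3(1+\pi r)+2+4\bigr)d(v)$.

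Properties $P_7$ and $P_8$ follow from those of $\chi$, because the term $2\mu|C\cap N^+|/|N^+|$ is additive and has mean $\mu$. (If $N^+=\emptyset$, then $\tilde v=0$.) Exchanging two symmetric players of $v$ preserves $v+\mathcal P_r$ and both norms, so it preserves $v^*$. The same is true of switching the membership of a null player. Thus symmetric and null players of $v$ remain so in $\tilde v$ and in $v-\tilde v$, which gives $P_5$ and $P_6$.

Finally, suppose $|N\setminus C|\le r$ and every member of $C$ is null in $v-v'$. Then $v-v'\in\mathcal P_r$, so $v$ and $v'$ give the same $\tilde v$. Property $P_{10}$ of $\chi$ now yields $\chi^r_v(C)=\chi^r_{v'}(C)$.
\end{proof}

\section{A Matching Lower Bound for Few Outsiders}\label{sec:few}

Suppose the teacher knows all the marginal contributions of one student. She would like to split them into a constant ability and a fluctuation that comes from a bounded game. The next definition describes a situation in which she cannot.

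\begin{definition}[\textbf{Ambiguous Game}]
Let $w$ be a random game on a finite probability space, with $\|w\|\le1$ always. It is \emph{ambiguous with gap $\Gamma>0$} if there is a non-empty $M\subseteq N$ with the following property. For each $i\in M$ there is a random game $w'$, on the same space and with the same distribution as $w$, such that with probability at least $1/8$,
\begin{equation}\label{eq:ambiguous}
\MC_i^C(w)-\MC_i^C(w')=\Gamma/|M|\qquad\text{for all }C\subseteq N\setminus\{i\}.
\end{equation}
\end{definition}

We will build such games from functions on the cube $Q=\{-1,1\}^M$. For $f:Q\to\mathbb R$, let
\[
D_if(x)=\tfrac12\bigl(f(x)-f(x\text{ with }x_i\text{ negated})\bigr),\qquad D_T=\prod_{i\in T}D_i .
\]
In the expansion $f(x)=\sum_S\hat f(S)\prod_{j\in S}x_j$, the operator $D_T$ keeps exactly the terms with $S\supseteq T$. These operators commute, satisfy $D_i^2=D_i$, and increase neither the degree nor $\|\cdot\|$.

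For a coalition $C$, let $x(C)\in Q$ have $i$th coordinate $1$ exactly when $i\in C$. Define the game $[f](C)=f(x(C))-f(x(\emptyset))$. Its degree is at most that of $f$, and $\|[f]\|\le2\|f\|$. Moreover,
\begin{equation}\label{eq:dictionary}
D_if-D_if'=\gamma x_i\quad\Longrightarrow\quad
\MC_i^C([f])-\MC_i^C([f'])=2\gamma\ \text{ for all }C\not\ni i.
\end{equation}

The following theorem shows that $\chi^r$ is optimal, up to a constant factor, when $r\le n^{1/3}$.

\begin{theorem}\label{thm:few}
There is an absolute constant $c>0$ such that the following holds for all $1\le r<n$. If $\psi$ satisfies $P_7$ and $P_{10}(r)$, then some regular game $v$ has $d(v)\le1$ and
\[
\|\psi_v\|\ge c\min\{r,n^{1/3}\}.
\]
\end{theorem}

\begin{proof}
We first show that ambiguity forces distortion.

\begin{lemma}\label{lem:reduction}
Let $\psi$ satisfy $P_7$ and $P_{10}(r)$. Then some regular game $v$ has $d(v)\le1$ and $\|\psi_v\|\ge1$. If $r\ge2$ and there is an ambiguous game with gap $\Gamma$ whose degree is always at most $r-1$, then some regular game $v$ has $d(v)\le1$ and $\|\psi_v\|\ge\Gamma/256$.
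\end{lemma}

\begin{proof}
By $P_7$, we can write $v(C)-\psi_v(C)=\sum_{i\in C}\theta_i(v)$.

\medskip\noindent\textbf{Step 1: If $v-v'$ has degree at most $r-1$ and $i$ is null in it, then $\theta_i(v)=\theta_i(v')$.}

The difference is a combination of games $u_S$ with $i\notin S$ and $|S|\le r-1$. We can add these one at a time, so assume $v-v'=\alpha u_S$. For every $C\subseteq N\setminus S$ of size $n-r$, we have $v(C)=v'(C)$, and $P_{10}(r)$ gives $\psi_v(C)=\psi_{v'}(C)$. Therefore
\[
\sum_{j\in C}\bigl(\theta_j(v)-\theta_j(v')\bigr)=0.
\]
Since $1\le n-r<|N\setminus S|$, any two players of $N\setminus S$ can be exchanged between two such coalitions. So the differences $\theta_j(v)-\theta_j(v')$ are equal for all $j\notin S$, and hence are zero.

\medskip\noindent\textbf{Step 2: A family of regular games.}

Let $b(\emptyset)=0$, $b(N)=1$, and $b(C)=-3$ otherwise. For a game $w$ with $\|w\|\le1$ and a number $\eta\ge0$, put
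\[
v_{w,\eta}(C)=(1+\eta/4)|C|+\tfrac14\bigl(b(C)+w(C)\bigr).
\]
The game $b+w$ takes values in $[-4,-2]$ on non-empty proper coalitions, and in $[0,2]$ on $N$. It is therefore superadditive, and equal division lies in its core. It follows that $v_{w,\eta}$ is superadditive and has a non-empty core. It is also non-negative, and hence monotone. Finally, $d(v_{w,\eta})\le\frac14\|b+w\|\le1$.

The game $v_{0,0}$ is not additive, so some positive multiple $v$ of it has $d(v)=1$. By $P_7$, $\|\psi_v\|\ge d(v)=1$. This proves the first assertion.

\medskip\noindent\textbf{Step 3: Using the ambiguous game.}

Let $w$ be the ambiguous game and let $\eta=\Gamma/|M|$. Let $L$ be the maximum of $\|\psi_v\|$ over the finitely many possible games $v=v_{w,0}$ and $v=v_{w,\eta}$. For $s\in\{0,\eta\}$, put
\[
\varepsilon_i(w,s)=\theta_i(v_{w,s})-(1+s/4).
\]
Then $|\sum_{i\in C}\varepsilon_i(w,s)|\le L+1$ for every $C$. Taking the positive and negative terms separately gives
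\begin{equation}\label{eq:errors}
\sum_{i\in M}|\varepsilon_i(w,s)|\le2(L+1).
\end{equation}

Fix $i\in M$ and the corresponding $w'$. When~\eqref{eq:ambiguous} holds, $i$ is null in $v_{w,0}-v_{w',\eta}$, a game of degree at most $r-1$. Step~1 then gives $\varepsilon_i(w,0)-\varepsilon_i(w',\eta)=\eta/4$. Since $w'$ is distributed as $w$,
\[
\E|\varepsilon_i(w,0)|+\E|\varepsilon_i(w,\eta)|\ge\eta/32.
\]
Summing over $M$ and using~\eqref{eq:errors}, we obtain $L\ge\Gamma/128-1$. Together with the first assertion this proves the lemma, because $\max\{1,\Gamma/128-1\}\ge\Gamma/256$.
\end{proof}

It remains to construct an ambiguous game of low degree. We start from a bounded polynomial with a large linear part, and give each player a decoy copy of its nonlinear part.

\begin{claim}\label{clm:decoy}
For every odd positive integer $q\le n^{1/3}$, there is an ambiguous game of degree at most $q$ with gap $q/13$.
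\end{claim}

\begin{proof}
Let $m+1$ be the largest power of two not exceeding $n+1$, so that $n/2\le m\le n$. Put $M=\{1,\dots,m\}$. Take the Sylvester--Hadamard matrix of order $m+1$, delete its all-ones column, and list its rows in a uniformly random order as $t_0,\dots,t_m\in Q$. Write $y_j(x)=\langle t_j,x\rangle/m\in[-1,1]$. Since the columns are orthogonal,
\begin{equation}\label{eq:hadamard}
\sum_{j=0}^m y_j(x)^2=\frac{m+1}{m}\le2\qquad\text{for every }x\in Q.
\end{equation}

As $q$ is odd, $p(y)=\sin(q\arcsin(y/2))$ is a polynomial of degree $q$ (a rescaled Chebyshev polynomial, up to sign). Let $\rho(y)=p(y)-qy/2$. For $|y|\le1$ we have $|p(y)|\le1$ and
\[
|\rho'(y)|=\left|\frac{q\cos(q\arcsin(y/2))}{\sqrt{4-y^2}}-\frac q2\right|
\le\frac q2\cdot\frac{q^2y^2}{2}+q\cdot\frac{y^2}{4}\le\frac{q^3y^2}{2}.
\]
Here we used $|\arcsin(y/2)|\le|y|$ and $0\le(4-y^2)^{-1/2}-\frac12\le y^2/4$. Define
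\[
U=p(y_0)+\sum_{j=1}^mD_j\,\rho(y_j),
\]
which has degree at most $q$. Negating a coordinate changes $y_j$ by $2/m$, so
\[
|D_j\rho(y_j)|\le\frac{q^3}{2m}\Bigl(|y_j|+\frac2m\Bigr)^2\le\frac{q^3}{m}\Bigl(y_j^2+\frac4{m^2}\Bigr).
\]
By~\eqref{eq:hadamard}, $\|U\|\le1+6q^3/m\le13$.

Now fix $i\in M$. We have
\[
D_iU=\frac{q}{2m}\,t_{0,i}\,x_i+D_i\rho(y_0)+D_i\rho(y_i)+\sum_{j\in M\setminus\{i\}}D_iD_j\rho(y_j).
\]
Obtain $U'$ from $U$ by exchanging $t_0$ and $t_i$. This preserves the distribution, and changes the right-hand side only through its first term. Column $i$ has equally many entries of each sign, so $t_{0,i}=1$ and $t_{i,i}=-1$ with probability at least $1/4$. In that case $D_iU-D_iU'=(q/m)x_i$. By~\eqref{eq:dictionary}, the game $w=[U]/26$ is ambiguous with gap $q/13$.
\end{proof}

If $\min\{r,n^{1/3}\}<6$, the theorem follows from the first assertion of Lemma~\ref{lem:reduction}. Otherwise, let $q$ be the largest odd integer not exceeding $\min\{r-1,n^{1/3}\}$. Then $q\ge\frac12\min\{r,n^{1/3}\}$, and we apply the lemma to the game of Claim~\ref{clm:decoy}. This proves Theorem~\ref{thm:few}.
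\end{proof}

\section{A Lower Bound for the Full Axiom}

The construction of Section~\ref{sec:few} stops at $n^{1/3}$, where we lose control of the sum of the decoys. To go further, we truncate that sum. The truncation could itself reveal which terms are decoys, so it needs decoys of its own. We arrange this with a family of functions indexed by all subsets of the players. The pattern of truncating a random sum and then repairing the small excess is borrowed from de Leeuw, Kahane and Katznelson~\cite{dLKK}. Here the repair must also preserve exact identities between marginal contributions.

\begin{theorem}\label{thm:many}
There is an absolute constant $c>0$ such that the following holds for all $1\le r<n$. If $\psi$ satisfies $P_7$ and $P_{10}(r)$, then some regular game $v$ has $d(v)\le1$ and
\[
\|\psi_v\|\ge c\sqrt{r/\ln(r+1)}.
\]
In particular, every measure satisfying $P_7$ and $P_{10}$ has distortion $\Omega(\sqrt{n/\log n})$.
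\end{theorem}

\begin{proof}
By the first assertion of Lemma~\ref{lem:reduction}, we may assume that $r$ exceeds a large absolute constant. Fix a set $M$ of $m=r-1$ players. Every function on $Q=\{-1,1\}^M$ has degree at most $r-1$. So it suffices to construct, from such functions, an ambiguous game with gap $\Omega(\sqrt{m/\ln m})$. Put
\[
\delta=\frac1{3\sqrt{m\ln m}},\qquad k_0=\lceil4\log_2m\rceil .
\]

\medskip\noindent\textbf{Step 1: The construction.}

For $g,T\subseteq M$, write $g+T$ for the symmetric difference, and $g+i$ for $g+\{i\}$. Given a family $F=(F_g)_{g\subseteq M}$ of functions on $Q$, define
\[
(HF)_g=\sum_{T\subseteq M}D_TF_{g+T}.
\]
Pairing $T$ with $T\cup\{i\}$ gives $D_i(HF)_g=\sum_{T\not\ni i}D_iD_T(F_{g+T}+F_{g+T+i})$. Consequently, for every family $F$,
\begin{equation}\label{eq:hide}
D_i(HF)_g=D_i(HF)_{g+i}.
\end{equation}

Let $K$ be the noise operator $Kf(x)=\E_\xi f(x\xi)$. Here the product is taken coordinatewise, and the $\xi_i$ are independent signs of mean $1/2$. The operator $K$ multiplies $\hat f(S)$ by $2^{-|S|}$, commutes with every $D_T$, and does not increase $\|\cdot\|$. Since $D_Tf$ is $\prod_{i\in T}x_i$ times a function of the other coordinates, we have pointwise
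\begin{equation}\label{eq:damp}
|KD_Tf|\le2^{-|T|}K|D_Tf|.
\end{equation}

Define $\tau:\mathbb R\to\mathbb R$ by $\tau(0)=0$ and $\tau'(y)=\min\{1,\max\{0,|y|-1\}\}$. Then $\tau$ vanishes on $[-1,1]$, both $\tau$ and $\tau'$ are $1$-Lipschitz, $|\tau(y)|\le|y|$, and $|y-\tau(y)|\le3/2$.

Choose independent uniform points $t_g\in Q$, one for each $g\subseteq M$, and set
\[
z_g(x)=\delta\langle t_g,x\rangle,\qquad A_g=\tau(z_g),\qquad
Y_g=\sum_{i\in M}KD_iA_{g+i},\qquad B_g=\tau(Y_g),
\]
\[
U_g=K^2z_g-K^2(HA)_g+K(HB)_g .
\]
Shifting all the indices by $g$ shows that $U_g$ is distributed as $U_\emptyset$, and likewise for $A_g$ and $B_g$. By~\eqref{eq:hide},
\begin{equation}\label{eq:gap}
D_iU_\emptyset-D_iU_{\{i\}}=\frac\delta4\,(t_{\emptyset,i}-t_{\{i\},i})\,x_i .
\end{equation}

Our aim is to show that $\E\|U_\emptyset\|\le8$. Expanding $H$ gives
\begin{equation}\label{eq:split}
U_\emptyset=K^2(z_\emptyset-A_\emptyset)-K(Y_\emptyset-B_\emptyset)-KR_1+R_2+R_3,
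\end{equation}
where
\[
R_1=\sum_{|T|\ge2}KD_TA_T,\qquad
R_2=\sum_{|T|>k_0}KD_TB_T,\qquad
R_3=\sum_{1\le|T|\le k_0}KD_TB_T .
\]
Each of the first two terms of~\eqref{eq:split} has norm at most $3/2$.

To handle the other terms, we record two estimates. Negating a coordinate changes $z_g$ by $2\delta$. So for $i\ne j$, the properties of $\tau$ give
\begin{equation}\label{eq:derivatives}
|D_iA_g|\le\delta\,\mathbf 1_{\{|z_g|>1-4\delta\}},\qquad
|D_jD_iA_g|\le\delta^2\,\mathbf 1_{\{|z_g|>1-4\delta\}} .
\end{equation}
For each fixed $x$, Hoeffding's inequality gives $\Pr(|z_g(x)|>y)\le2m^{-9y^2/2}$. As $m$ is large,
\begin{equation}\label{eq:tails}
\Pr\bigl(|z_g(x)|>\tfrac12\bigr)\le\frac1m,\qquad
\E A_g(x)^2\le2(m\delta)^2m^{-9/2}\le m^{-3}.
\end{equation}

\medskip\noindent\textbf{Step 2: Proving that $\E\|R_1\|\le2$ and $\E\|R_2\|\le2$.}

Let $F$ be either of the families $A$ and $B$. Multiplying every $t_g$ by a fixed $\xi\in Q$ replaces $F_g(x)$ by $F_g(x\xi)$. So the distribution of the function $F_g$ is invariant under these substitutions, and the first and second moments of $KD_TF_g(x)$ depend on neither $x$ nor $g$. Averaging over $x$ and using Parseval's identity, we find that $\E\,KD_TF_g(x)=0$ for $T\neq\emptyset$, and that
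\begin{equation}\label{eq:variance}
\sum_{T\subseteq M}\E\bigl(KD_TF_T(x)\bigr)^2
=\sum_{S\subseteq M}2^{|S|}\,4^{-|S|}\,\E\,\widehat{F_\emptyset}(S)^2
\le\E F_\emptyset(x)^2 .
\end{equation}
The next claim uses the colouring argument of Janson~\cite{Janson}.

\begin{claim}\label{clm:concentration}
Let $\mathcal T$ be a collection of non-empty subsets of $M$, partitioned into $\kappa$ possibly empty classes. Suppose the functions $F_T$ within each class are independent. Suppose also that $\E F_\emptyset(x)^2\le1/(\kappa m)$, and that $\|KD_TF_T\|\le1/(\kappa m)$ always holds for $T\in\mathcal T$. Then $R=\sum_{T\in\mathcal T}KD_TF_T$ satisfies $\E\|R\|\le2$.
\end{claim}

\begin{proof}
Fix $x$ and put $X_T=KD_TF_T(x)$. We use H\"older's inequality across the classes, independence within them, and $e^y\le1+y+y^2$ for $|y|\le1$. With~\eqref{eq:variance}, this gives
\[
\E e^{\pm mR(x)}\le\prod_{T\in\mathcal T}\bigl(\E e^{\pm\kappa mX_T}\bigr)^{1/\kappa}
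\le\exp\Bigl(\kappa m^2\sum_{T\in\mathcal T}\E X_T^2\Bigr)\le e^m .
\]
Summing over $x$ and both signs gives $\E e^{m\|R\|}\le2^{m+1}e^m\le e^{2m}$. Jensen's inequality finishes the proof.
\end{proof}

The functions $A_T$ are independent, and $\|KD_TA_T\|\le\delta^2\le1/m$ for $|T|\ge2$ by~\eqref{eq:derivatives}. In view of~\eqref{eq:tails}, the claim applies to $R_1$ with $\kappa=1$.

Next, the terms of $Y_\emptyset(x)$ are independent and have mean zero. So~\eqref{eq:variance} and~\eqref{eq:tails} give
\[
\E B_\emptyset(x)^2\le\E Y_\emptyset(x)^2\le\E A_\emptyset(x)^2\le m^{-3}.
\]
We also have $\|B_T\|\le\|Y_T\|\le m\delta\le m$. Hence $\|KD_TB_T\|\le m^{-3}$ for $|T|>k_0$, by~\eqref{eq:damp}. The function $B_T$ depends only on the points $t_{T+i}$ with $i\in M$. Distinct sets $T$ and $T'$ share one of these points only if $|T+T'|=2$. A greedy colouring therefore gives at most $\binom m2+1\le m^2$ classes of independent functions. The claim applies to $R_2$ with $\kappa=m^2$.

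\medskip\noindent\textbf{Step 3: Proving that $\E\|R_3\|\le1$.}

Define
\[
a_g=K\mathbf 1_{\{|z_g|>1/2\}},\qquad s_T=\sum_{i\in M}a_{T+i}.
\]
For fixed $x$, the variables $a_g(x)$ are independent, lie in $[0,1]$, and have mean at most $1/m$. Call $T$ \emph{overloaded at $x$} if $s_T(x)>1/\delta$. We show that only overloaded sets contribute, and then bound their total load.

\begin{claim}\label{clm:local}
Let $1\le|T|\le k_0$. If $T$ is overloaded at $x$, then $|D_TB_T(x)|\le2\delta^2s_T(x)$. Otherwise $D_TB_T(x)=0$.
\end{claim}

\begin{proof}
Let $x'$ agree with $x$ outside $T$. For all $g$ and $\xi$ we have
\[
|z_g(x'\xi)-z_g(x\xi)|\le2\delta k_0\le\tfrac12-4\delta .
\]
So~\eqref{eq:derivatives} gives $|KD_iA_g(x')|\le\delta a_g(x)$, and $|KD_jD_iA_g(x')|\le\delta^2a_g(x)$ for $j\ne i$. Fix $j\in T$. Summing over $i$, with the term $i=j$ treated separately in the second bound, we get
\[
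|Y_T(x')|\le\delta s_T(x),\qquad |D_jY_T(x')|\le\delta+\delta^2s_T(x).
\]
If $T$ is not overloaded, then $B_T$ vanishes at every such $x'$, so $D_TB_T(x)=0$. If $T$ is overloaded, then $|D_jB_T(x')|\le|D_jY_T(x')|\le2\delta^2s_T(x)$. The number $D_TB_T(x)$ is a signed average of the values $D_jB_T(x')$, so it obeys the same bound.
\end{proof}

\begin{claim}\label{clm:load}
For $1\le k\le k_0$, let $J_k(x)$ be the collection of $k$-element sets overloaded at $x$. Then
\[
\E\,\max_{x\in Q}\sum_{T\in J_k(x)}s_T(x)\le2(k+1)m .
\]
\end{claim}

\begin{proof}
For any collection $J$ of $k$-element subsets of $M$, possibly empty, let $J^+$ consist of the $(k+1)$-element subsets that contain a member of $J$. Put
\[
Z=\max_{x,J}\Bigl(\sum_{g\in J^+}a_g(x)-|J|(k\ln m+3)\Bigr).
\]
We have $|J^+|\le m|J|$ and $\E e^{a_g(x)}\le1+2/m$. By independence, $\E\exp\sum_{g\in J^+}a_g(x)\le e^{2|J|}$. There are at most $m^{k\ell}$ collections of size $\ell$, so
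\[
\E e^Z\le2^m\sum_{\ell\ge0}m^{k\ell}\,e^{2\ell-\ell(k\ln m+3)}\le2^{m+1}.
\]
Thus $\E Z\le m$.

Now fix $x$ and take $J=J_k(x)$. In each $s_T(x)$, the $k$ terms with $i\in T$ contribute at most $k$. The other terms are indexed by members of $J^+$, each of which arises from at most $k+1$ sets $T$. Therefore
\begin{align*}
\sum_{T\in J}s_T(x)&\le k|J|+(k+1)\sum_{g\in J^+}a_g(x)\\
&\le(k+1)Z+|J|\bigl(k+(k+1)(k\ln m+3)\bigr).
\end{align*}
The coefficient of $|J|$ is $O(\log^3m)$, which is at most $1/(2\delta)$ for large $m$. Every $T\in J$ is overloaded, so the last term is at most half of the left-hand side. Hence $\sum_{T\in J}s_T(x)\le2(k+1)Z$ for every $x$, and the claim follows.
\end{proof}

Combining~\eqref{eq:damp} with Claims~\ref{clm:local} and~\ref{clm:load}, we obtain
\[
\E\|R_3\|\le\sum_{k=1}^{k_0}2^{-k}\,\E\Bigl\|\sum_{|T|=k}|D_TB_T|\Bigr\|
\le4m\delta^2\sum_{k\ge1}(k+1)2^{-k}=12m\delta^2\le1 .
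\]

\medskip\noindent\textbf{Step 4: Obtaining the ambiguous game.}

By~\eqref{eq:split} and Steps~2 and~3, $\E\|U_g\|\le3+2+2+1=8$ for every $g$. Markov's inequality gives $\Pr(\|U_g\|>128)\le1/16$. Let $w_g=[U_g]/256$ if $\|U_g\|\le128$, and let $w_g=0$ otherwise. These games are identically distributed and have norm at most $1$.

Fix $i\in M$. With probability at least $\frac14-\frac2{16}=\frac18$, we have $t_{\emptyset,i}=1$ and $t_{\{i\},i}=-1$, and both $U_\emptyset$ and $U_{\{i\}}$ have norm at most $128$. In that case, by~\eqref{eq:gap} and~\eqref{eq:dictionary}, every marginal contribution of $i$ is larger in $w_\emptyset$ than in $w_{\{i\}}$ by exactly $\delta/256$. So $w_\emptyset$ is ambiguous with gap
\[
\frac{m\delta}{256}=\frac1{768}\sqrt{\frac m{\ln m}} .
\]
Lemma~\ref{lem:reduction} now gives the stated bound. The assertion about $P_{10}$ follows by taking $r=n-1$. This proves Theorem~\ref{thm:many}.
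\end{proof}

\section{Conclusions}

Among measures satisfying Dummy-Synergy and Marginal-Synergy, the synergy value has the least possible distortion up to a factor $O(\sqrt{\log n})$. When Marginal-Synergy is required only for coalitions with $r\le n^{1/3}$ outsiders, the least distortion is $\Theta(r)$, and the $r$-synergy value attains this order. We have not determined whether the factor $\sqrt{\log n}$ can be removed, nor the correct order when $n^{1/3}\ll r\ll n$.

\end{document}
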